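# A Short Regret Proof for Linear Reinforcement Learning with Lexicographic Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic reinforcement learning asks an agent to optimize $m$ objectives in order of priority. For linear Markov decision processes with feature dimension $d$, horizon $H$ and $K$ episodes, Xue et al. (2025a) state that their algorithm LLRL has regret $\widetilde O(\Lambda^i(\lambda)\sqrt{d^2H^4K})$ in objective $i$. Here $\Lambda^i(\lambda)=1+\lambda+\cdots+\lambda^{i-1}$, and $\lambda$ bounds the trade-off between objectives. We show that this is false for the algorithm as printed, and that it becomes true once one term is deleted from the regression target. The corrected theorem keeps the original model, assumption, parameters and bound. Its proof is short and elementary, because the trade-off assumption makes the optimal continuation value independent of the current action. When the trade-off is assumed only for the optimal Q-functions, a second algorithm attains the same bound up to a factor $4^i$.

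## 1. Introduction

Many sequential decisions involve goals of unequal priority, such as safety before speed. Multi-objective reinforcement learning (MORL) models this by comparing value vectors lexicographically. Xue et al. (2025a) study the problem with linear rewards and transitions, and their main result (Theorem 1) is a regret bound for every objective of their algorithm LLRL.

Their argument builds confidence intervals for bootstrapped Q-functions, propagates the errors through two recursions over the horizon, and groups the episodes by elimination stage. We show that none of these steps is needed. Our contributions are as follows.

- We prove their bound, with their assumption and parameters, for LLRL with the bootstrap term deleted (Theorem 1). The only concentration tool is one use of Azuma's inequality, which serves all objectives.
- We show that a correction is necessary. The printed algorithm can have regret at least $K^{3/4}$ with $m=1$, $H=2$ and $d=8$ (Proposition 1). **Thus we prove the corrected theorem; the literal statement is false.**
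- We obtain the bound, multiplied by $4^i$, under a much weaker trade-off assumption (Theorem 2). The proof of Theorem 1 does not use this result.

*Table 1. Regret in objective $i$.*

| Algorithm | Assumption | Regret |
|---|---|---|
| LLRL, as claimed by Xue et al. (2025a) | 1 | $\widetilde O(\Lambda^i(\lambda)\sqrt{d^2H^4K})$ |
| LLRL, Proposition 1 | 1 | at least $K^{3/4}$ in the worst case |
| LLRL without the bootstrap term, Theorem 1 | 1 | $\widetilde O(\Lambda^i(\lambda)\sqrt{d^2H^4K})$ |
| Scalarized optimism, Theorem 2 | 2 (weaker) | $\widetilde O(4^i\Lambda^i(\lambda)\sqrt{d^2H^4K})$ |

## 2. Related Work

We recall the two lines of work from which our tools come.

### 2.1. Linear Reinforcement Learning

Jin et al. (2020) proved regret $\widetilde O(\sqrt{d^3H^4K})$ for single-objective linear Markov decision processes (MDPs). Zanette et al. (2020) saved a factor $\sqrt d$ by requiring optimism only at the initial state, and Theorem 2 uses their method. He et al. (2023) reached $\widetilde O(\sqrt{d^2H^3K}+d^7H^8)$. Zanette & Brunskill (2018) studied tabular MDPs that are in fact contextual bandits, a structure close to the one in Lemma 1. We also use the performance difference identity (Kakade & Langford, 2002) and the standard elliptical potential argument (see Abbasi-Yadkori et al., 2011), and prove both below.

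### 2.2. Multi-objective Reinforcement Learning

Lexicographic criteria in reinforcement learning go back to Gábor et al. (1998). Xue et al. (2025b) treated lexicographic linear bandits, and the closest work to ours is Xue et al. (2025a). We keep their action selection, whose dyadic stages resemble those of Auer (2002) and Chu et al. (2011). The induction over objectives in our Lemma 2 is the argument of their Lemma 3, applied to immediate rewards.

Recovering lexicographic optima from weighted sums is classical (e.g., Emelichev & Kravtsov, 1995). For matrix bandits, Xue et al. (2026) use weights $(1+\lambda)^{m-j}$ and obtain one regret factor common to all objectives. Theorem 2 uses steeper weights, so that its factor depends on $i$ rather than $m$.

## 3. Preliminaries

**Notation.** Write $[N]=\{1,\dots,N\}$ and $\Lambda^i=\Lambda^i(\lambda)$, with $\Lambda^0=0$. Norms are Euclidean, and a maximum over the empty set is $0$. The symbol $\widetilde O$ hides absolute constants and logarithms of $d,H,K,m,1/\delta$.

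**MORL.** The model is that of Xue et al. (2025a). There are a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$ and a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Transitions and deterministic rewards satisfy
$$\mathbb P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,\qquad r_h^i(x,a)=\langle\phi(x,a),\theta_h^i\rangle\in[0,1],\quad i\in[m].$$
Here $\|\phi\|\le1$, $\|\theta_h^i\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\sup|f|$. The last condition is the form used in their Appendix H, and only Theorem 2 needs it.

The value functions of a policy $\pi$ are given by $V^i_{\pi,H+1}=0$,
$$Q^i_{\pi,h}=r_h^i+\mathbb P_hV^i_{\pi,h+1},\qquad V^i_{\pi,h}(x)=Q^i_{\pi,h}(x,\pi(x,h)),$$
where $\mathbb P_hf(x,a)$ is the mean of $f$ at the next state. For a randomized policy we average over the action.

**The Learning Process.** In episode $k\in[K]$, the agent sees an arbitrary initial state $x_{k,1}$, follows a policy $\pi_k$, and observes the pairs $(x_{k,h},a_{k,h})$ and their rewards. Fix a lexicographically optimal policy $\pi_*$. The regret and the gaps are
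$$R^i(K)=\sum_{k=1}^K\big(V^i_{\pi_*,1}-V^i_{\pi_k,1}\big)(x_{k,1}),\qquad \Delta_h^i(x,a)=V^i_{\pi_*,h}(x)-Q^i_{\pi_*,h}(x,a).$$
Let $\mathbb E_k$ denote expectation given the earlier episodes, $x_{k,1}$ and $\pi_k$. Along a trajectory, $\Delta^i_h(x_h,a_h)$ is the conditional mean of $V^i_{\pi_*,h}(x_h)-r^i_h(x_h,a_h)-V^i_{\pi_*,h+1}(x_{h+1})$. Summing over $h$ gives
$$R^i(K)=\sum_{k=1}^K\mathbb E_k\sum_{h=1}^H\Delta_h^i(x_{k,h},a_{k,h}).\tag{1}$$

A *continuation* at step $h$ is a tuple $F=(F^1,\dots,F^m)$ of the form
$$F^i(x')=\sum_{\ell>h}w_\ell(x')\,r^i_\ell(z_\ell).$$
The bounded measurable real weights $w_\ell$ and the state-action pairs $z_\ell$ are shared by all objectives.

**Assumption 1** (Xue et al., 2025a). *There is a known $\lambda\ge0$ such that, for every step $h$ and every continuation $F$ at that step, the functions $\tilde Q^i=r_h^i+\mathbb P_hF^i$ satisfy*
$$\tilde Q^i(x,a)-\tilde Q^i(x,a_*)\le\lambda\max_{j<i}\big\{\tilde Q^j(x,a_*)-\tilde Q^j(x,a)\big\}\tag{2}$$
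*for all $x,a,i$, where $a_*=\pi_*(x,h)$.*

For $i=1$, (2) says that $a_*$ maximizes $\tilde Q^1$, which is part of their requirement that $a_*$ be lexicographically optimal for $\tilde Q$.

Their statement puts no quantifier on the weights. We read it as covering all weights, because their Appendix E applies it to least-squares value estimates, whose weights are data-dependent and unconstrained. They also leave the arguments of the rewards blank. Theorem 1 still holds if the blanks denote expected rewards along $\pi_*$ (see Appendix C).

For narrower readings, Theorem 2 requires (2) only for the optimal Q-functions.

**Assumption 2.** *There is a known $\lambda\ge0$ such that $-\Delta_h^i(x,a)\le\lambda\max_{j<i}\Delta_h^j(x,a)$ for all $h,x,a,i$.*

## 4. Algorithm

We describe LLRL together with its corrected version, LLRL$_0$. They differ only in Eq. (3). Put $\phi_{\tau,h}=\phi(x_{\tau,h},a_{\tau,h})$, and define the covariance matrix and the *width* by
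$$U_{k,h}=I+\sum_{\tau<k}\phi_{\tau,h}\phi_{\tau,h}^\top,\qquad\sigma_{k,h}(x,a)=\|U_{k,h}^{-1/2}\phi(x,a)\|.$$

**Decision-making.** At state $x$ in step $h$ of episode $k$, start at stage $s=1$ with $B=\mathcal A$. Repeatedly apply the first applicable rule until an action is taken.

- (i) If all widths in $B$ are at most $K^{-1/2}$, take a random action from $\mathrm{LAE}(B,K^{-1/2})$.
- (ii) If some action in $B$ has width greater than $2^{-s}$, take such an action.
- (iii) Otherwise, replace $B$ by $\mathrm{LAE}(B,2^{-s})$ and increase $s$ by one.

The loop stops at the latest when $2^{-s}\le K^{-1/2}$.

**Lexicographic Action Elimination.** Given a confidence parameter $\beta_k$, the call $\mathrm{LAE}(B,C)$ returns $B^m$, where $B^0=B$ and
$$B^i=\Big\{a\in B^{i-1}:\ \max_{b\in B^{i-1}}\hat Q^i_{k,h}(x,b)-\hat Q^i_{k,h}(x,a)\le(4\Lambda^i-2)\beta_kC\Big\}.$$

**Policy Update.** The estimates are $\hat Q^i_{k,H+1}=0$ and $\hat Q^i_{k,h}(x,a)=\phi(x,a)^\top U_{k,h}^{-1}\sum_{\tau<k}\phi_{\tau,h}\hat r^i_{\tau,h}$, with targets
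$$\hat r^i_{\tau,h}=\begin{cases}r_h^i(x_{\tau,h},a_{\tau,h})+\hat Q^i_{k,h+1}(x_{\tau,h+1},a_{\tau,h+1})&\text{in LLRL},\\ r_h^i(x_{\tau,h},a_{\tau,h})&\text{in LLRL}_0.\end{cases}\tag{3}$$

## 5. Theoretical Guarantees

We state one guarantee for each assumption. For $\delta\in(0,1)$, let
$$\Gamma=H\sqrt{2K}\Big(\sqrt{d\log(1+K)}+\sqrt{\log(1/\delta)}\Big).$$

**Theorem 1.** *Under Assumption 1, run LLRL$_0$ with parameters $\sqrt d\le\beta_k\le\beta$. With probability at least $1-\delta$, for all $i\in[m]$,*
$$R^i(K)\le12\,\Lambda^i(\lambda)\,\beta\,\Gamma.$$
*In particular, the choice $\beta_k=3H\sqrt{d\log(2mkH/\delta)}$ of Xue et al. (2025a) gives*
$$R^i(K)\le\widetilde O\big(\Lambda^i(\lambda)\sqrt{d^2H^4K}\big).$$

**Remark 1.** The choice $\beta_k=\sqrt d$ saves a factor $H$. The proof also covers rewards that are only within $\epsilon$ of linear, with no linearity condition on the transitions. In that case $\beta_k=\sqrt d+2\epsilon\sqrt K$ gives regret $\widetilde O(\Lambda^i(dH\sqrt K+\epsilon\sqrt d\,HK))$; see Appendix D. This is within the rate of their misspecified bound.

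**Theorem 2.** *Under Assumption 2, the algorithm of Appendix F satisfies, with probability at least $1-2\delta$, for all $i\in[m]$,*
$$R^i(K)\le\widetilde O\big(4^i\Lambda^i(\lambda)\sqrt{d^2H^4K}\big).$$

**Remark 2.** Assumption 2 holds for every single-objective MDP, so it allows actions to affect the future. For a fixed number of objectives, Theorem 2 has the same order as Theorem 1. We make no claim that its algorithm is computationally efficient.

## 6. Challenges and Key Techniques

We first explain why the bootstrap term fails and then why it can be removed.

### 6.1. Challenges

**Outdated Next Actions.** The LLRL target in (3) uses the next action chosen in the old episode $\tau$. An action tried early is therefore charged for the exploration that followed it, while an action tried later is not. The early action may then be eliminated even though it is optimal.

**Proposition 1.** *Fix $\delta\in(0,1)$. For every sufficiently large $K$ that is a power of $16$, there are a linear MDP with $m=1$, $H=2$, $d=8$ and a fixed sequence of initial states such that:*

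- *inequality (2) holds with $\lambda=0$ for every function $F$;*
- *LLRL with $\beta_k=3H\sqrt{d\log(2mkH/\delta)}$ has $R^1(K)\ge K^{3/4}$, however it chooses among permitted actions.*

The first property makes the counterexample independent of which weights Assumption 1 is taken to cover. The corresponding error is in Appendix C of Xue et al. (2025a). There the estimate at $(x_{\tau,h+1},a_{\tau,h+1})$ is identified with the estimate at the action of $\pi_k$, although $a_{\tau,h+1}$ was chosen by $\pi_\tau$.

**Dependent Value Estimates.** Choosing the next action afresh with $\pi_k$ would not complete their proof either. Their Lemma 6 applies a martingale inequality to a value function fitted on the same samples, so the summands need not be martingale differences.

### 6.2. Key Techniques

The main observation is that continuations can be rescaled while the immediate reward stays fixed. If a continuation distinguished between two actions, a large multiple of it would violate (2). The future therefore cancels from the gaps.

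**Lemma 1.** *Under Assumption 1, for all $h,x,a,i$,*
$$\Delta_h^i(x,a)=r_h^i(x,\pi_*(x,h))-r_h^i(x,a).$$
*Moreover, Assumption 2 holds with the same $\lambda$.*

Only the rewards remain to be estimated. They are observed without noise, so the next bound is deterministic.

**Lemma 2.** *In the setting of Theorem 1, any action $a$ that LLRL$_0$ can take at state $x$ in step $h$ of episode $k$ satisfies*
$$\Delta_h^i(x,a)\le4\Lambda^i\beta_k\big(2\sigma_{k,h}(x,a)+K^{-1/2}\big)\qquad\text{for all }i\in[m].$$

Finally, the widths have a small sum. Let $Z_k=\sum_{h=1}^H\sigma_{k,h}(x_{k,h},a_{k,h})$.

**Lemma 3.** *For any agent, $\sum_{k=1}^K\mathbb E_kZ_k\le\Gamma$ with probability at least $1-\delta$.*

Theorem 1 follows by inserting Lemmas 2 and 3 into (1). Its complete proof consists of Appendices A, C, D and E.

## 7. Conclusion and Future Work

Under Assumption 1, lexicographic regret is an expected sum of immediate reward gaps. The bootstrap term of LLRL is then unnecessary, and it can invalidate the claimed rate. Deleting it gives the full bound by a bandit argument. This also shows how restrictive Assumption 1 is.

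We have not determined the best dependence on $i$ under Assumption 2. Nor have we analyzed the variant of LLRL that bootstraps from the current policy's action.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Auer, P. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

Chu, W., Li, L., Reyzin, L., and Schapire, R. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

Emelichev, V. A. and Kravtsov, M. K. Lexicographic optima in the multicriteria discrete optimization problem. *Mathematical Notes*, 58(3):928–932, 1995.

Gábor, Z., Kalmár, Z., and Szepesvári, C. Multi-criteria reinforcement learning. *ICML*, 1998.

He, J., Zhao, H., Zhou, D., and Gu, Q. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.

Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

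Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Xue, B., Bu, D., Cheng, J., Wan, Y., and Zhang, Q. Multi-objective linear reinforcement learning with lexicographic rewards. *ICML*, PMLR 267:70065–70085, 2025a.

Xue, B., et al. Multiple trade-offs: An improved approach for lexicographic linear bandits. *AAAI*, 2025b.

Xue, B., Cheng, J., Jing, H., Li, H., and Qiu, S. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026.

Zanette, A. and Brunskill, E. Problem dependent reinforcement learning bounds which can identify bandit structure in MDPs. *ICML*, 2018.

Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

## A. Proof of Theorem 1

On the event of Lemma 3, Eq. (1) and Lemma 2 give, for every $i$,
$$R^i(K)\le4\Lambda^i\beta\sum_{k=1}^K\Big(2\,\mathbb E_kZ_k+\frac H{\sqrt K}\Big)\le4\Lambda^i\beta\big(2\Gamma+H\sqrt K\big)\le12\Lambda^i\beta\Gamma.$$
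The original parameters satisfy $\sqrt d\le\beta_k\le\beta_K=\widetilde O(H\sqrt d)$, and $\Gamma=\widetilde O(H\sqrt{dK})$. $\square$

## B. Proof of Proposition 1

**The instance.** Here $\beta_k=6\sqrt{8\log(4k/\delta)}$. Set
$$K=16^t,\qquad g=2^{1-t}\beta_{4^t},\qquad N=4^{t+1}-1,\qquad T=8N,$$
with $t$ large enough that $g\le1$ and $K-2T-1\ge K/2$.

Take $\mathcal S=\{u,v,x,y\}$ and $\mathcal A=[8]$. With $e_1,\dots,e_8$ the standard basis, let
$$\phi(u,a)=e_1,\qquad\phi(v,a)=e_2,\qquad\phi(y,a)=e_a,\qquad\phi(x,a)=\begin{cases}e_1&a=1,\\e_2&a\ne1.\end{cases}$$
Let $\mu_h$ put the vector mass $(1,\dots,1)$ at $y$, so that every transition leads to $y$. Let $\theta_1=ge_1/4$ and $\theta_2=ge_1$. Action $1$ always maximizes the reward, so (2) holds for every $F$ with $\pi_*\equiv1$.

The initial state is $u$ for the first $T$ episodes, $v$ for the next $T$, and $x$ thereafter. Every episode has nonnegative regret, so we may ignore episode $K$.

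**Widths and thresholds.** A feature used $n$ times at a given step has width $(n+1)^{-1/2}$, and its estimate is the sum of its targets divided by $n+1$. In particular, rule (i) never applies before episode $K$.

The elimination threshold at stage $s$ is $2^{1-s}\beta_k$. The sequence $\beta_k$ increases, $\beta_k/\sqrt k$ decreases, and $\beta_K\le\sqrt2\,\beta_{4^t}$. Hence
$$2^{1-s}\beta_k\ge g\quad(s\le t,\ k\ge4^s),\qquad\quad 2^{-t}\beta_k\le g/\sqrt2\quad(k\le K).\tag{4}$$

**Behavior at $h=2$.** All estimates at $y$ lie in $[0,g]$, and rule (iii) at stage $s$ requires $k\ge4^s$. By (4), nothing is eliminated at stages $s\le t$. So, while some action has been used fewer than $N$ times, LLRL takes such an action. Each action is therefore used exactly $N$ times in the first $T$ episodes.

Afterwards, action $1$ has estimate at least $gN/(N+1)>g/\sqrt2$, and the others have estimate $0$. By (4), stage $t+1$ eliminates the others. Thus action $1$ is taken at $y$ in every episode $T<k<K$.

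**Behavior at $h=1$.** Let $2T<k<K$, and suppose that action $1$ has not yet been taken at $x$. The estimate $q=\hat Q^1_{k,2}(y,1)$ lies in $[gT/(T+1),\,g]$.

Feature $e_1$ has been used $T$ times at step $1$, and exactly $N$ of these uses were followed by action $1$. Feature $e_2$ has been used $n\ge T$ times, always followed by action $1$. By (3), for $a\ne1$,
$$\hat Q^1_{k,1}(x,1)=\frac{Tg/4+Nq}{T+1}\le\frac{3g}8,\qquad\hat Q^1_{k,1}(x,a)=\frac{nq}{n+1}\ge g\Big(\frac T{T+1}\Big)^2\ge\frac{7g}8.$$
Since $T+1\ge4^{t+2}$, rule (iii) applies at every stage up to $t+2$. By (4), the threshold at stage $t+2$ is less than $g/2$. So action $1$ is eliminated, and by induction it is not taken at $x$ in any of these episodes.

Each such episode costs $g/4$. Therefore
$$R^1(K)\ge\frac{gK}8=\frac{\beta_{4^t}}4K^{3/4}\ge K^{3/4}.\qquad\square$$

## C. Proof of Lemma 1

Fix $h,x,a$, put $a_*=\pi_*(x,h)$, and write $Df=\mathbb P_hf(x,a)-\mathbb P_hf(x,a_*)$.

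Every continuation $F$ satisfies $DF^i=0$ for all $i$. Otherwise, take the least $i$ with $DF^i\ne0$ and apply (2) to $cF$ for $c\in\mathbb R$. The right side does not depend on $c$, while the left side is unbounded above, a contradiction.

Now let $f=V^i_{\pi_*,h+1}$. If all rewards after step $h$ vanish, then $f=0$. Otherwise some $r^j_\ell(z)\ne0$ with $\ell>h$, and $\big(f\,r^1_\ell(z),\dots,f\,r^m_\ell(z)\big)$ is a continuation. Its $j$-th component gives $Df=0$. (If continuations are instead built from expected rewards along $\pi_*$, then $V_{\pi_*,h+1}$ is itself one, and $Df=0$ directly.)

The formula for $\Delta_h^i$ follows, and (2) with $F=0$ is then Assumption 2. $\square$

## D. Proof of Lemma 2

Fix $k,h,x$ and drop them from the notation, except in $\beta_k$. The regression vector of LLRL$_0$ is $U^{-1}(U-I)\theta^i=\theta^i-U^{-1}\theta^i$. Since $U\succeq I$,
$$|\hat Q^i(b)-r^i(b)|=|\phi(b)^\top U^{-1}\theta^i|\le\sqrt d\,\sigma(b).\tag{5}$$
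In any call $\mathrm{LAE}(B,C)$, all widths in $B$ are at most $C$. So all estimation errors on $B$ are at most $\eta=\beta_kC$.

Suppose $a_*\in B$. We show by induction on $i$ that
$$a_*\in B^i\qquad\text{and}\qquad\Delta^i(b)\le4\Lambda^i\eta\ \text{ for all }b\in B^i.\tag{6}$$
For $b\in B^{i-1}$, Lemma 1 and the earlier cases of (6) give
$$\hat Q^i(b)-\hat Q^i(a_*)\le2\eta-\Delta^i(b)\le2\eta+4\lambda\Lambda^{i-1}\eta=(4\Lambda^i-2)\eta,$$
so $a_*\in B^i$. For $b\in B^i$, we then have $\Delta^i(b)\le2\eta+\hat Q^i(a_*)-\hat Q^i(b)\le4\Lambda^i\eta$. This proves (6).

Since the loop starts from $\mathcal A$, (6) applies to every call. There are three cases for the chosen action $a$.

- Under rule (i), (6) gives $\Delta^i(a)\le4\Lambda^i\beta_kK^{-1/2}$.
- Under rule (ii) with $s\ge2$, the action survived a call with $C=2^{1-s}<2\sigma(a)$. So $\Delta^i(a)\le8\Lambda^i\beta_k\sigma(a)$.
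- Under rule (ii) with $s=1$, Lemma 1 gives $\Delta^i(a)\le1<2\sigma(a)\le8\Lambda^i\beta_k\sigma(a)$. $\square$

**Misspecified rewards (Remark 1).** Cauchy–Schwarz and $\sum_\tau\phi_\tau\phi_\tau^\top\preceq U$ give $\sum_\tau|\phi(b)^\top U^{-1}\phi_\tau|\le\sqrt K\sigma(b)$. Reward errors of size $\epsilon$ therefore add at most $\epsilon\sqrt K\sigma(b)+\epsilon$ to the bound in (5). Every call has $C\ge K^{-1/2}$, so the errors on $B$ are at most $(\sqrt d+2\epsilon\sqrt K)C=\eta$. No other step in the proof of Theorem 1 uses linearity.

## E. Proof of Lemma 3

Fix $h$ and write $\sigma_k=\sigma_{k,h}(x_{k,h},a_{k,h})\in[0,1]$. Then $\det U_{k+1,h}=(1+\sigma_k^2)\det U_{k,h}$. Since $u\le2\log(1+u)$ on $[0,1]$,
$$\sum_{k=1}^K\sigma_k^2\le2\log\det U_{K+1,h}\le2d\log(1+K).$$
Cauchy–Schwarz and summation over $h$ give $\sum_kZ_k\le H\sqrt{2dK\log(1+K)}$.

The martingale differences $\mathbb E_kZ_k-Z_k$ are bounded by $H$ in absolute value. By Lemma 4, their sum is at most $H\sqrt{2K\log(1/\delta)}$ with probability at least $1-\delta$. $\square$

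## F. Proof of Theorem 2

**Reduction to one objective.** Let $\gamma=1/(2+2\lambda)$ and $\rho_h=\frac12\sum_{j=1}^m\gamma^{j-1}r_h^j$. This is a linear reward with values in $[0,1]$, whose parameter $\vartheta_h$ has norm at most $\sqrt d$. Its gaps and regret relative to $\pi_*$ are the same linear combinations of the $\Delta^j$ and the $R^j(K)$. Call them $\Delta^\rho$ and $R^\rho(K)$.

Fix $h,x,a$, and put $M^j=\max_{l\le j}\Delta^l$, with $M^0=0$. Each $M^j$ is nonnegative because $\Delta^1\ge0$. Since $M^j$ equals $\Delta^j$ or $M^{j-1}$, Assumption 2 gives $\Delta^j\ge M^j-(1+\lambda)M^{j-1}$. Using $\gamma(1+\lambda)=1/2$,
$$2\Delta^\rho=\sum_j\gamma^{j-1}\Delta^j\ge\frac12\sum_j\gamma^{j-1}M^j\ge\frac12\gamma^{i-1}\Delta^i.$$
In particular $\Delta^\rho\ge0$. By (1), every agent satisfies
$$R^i(K)\le4(2+2\lambda)^{i-1}R^\rho(K)\le4^i\Lambda^iR^\rho(K).\tag{7}$$

**The algorithm.** We bound $R^\rho(K)$ by the method of Zanette et al. (2020), giving the proof in our normalization. Let $W$ be the closed ball of radius $2H\sqrt d$ in $\mathbb R^d$. For $w\in W$, let $V_w(x)$ be $\max_a\langle\phi(x,a),w\rangle$ clipped to $[0,H]$. Define
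$$\mathcal T_hw=\vartheta_h+\int V_w\,d\mu_h\in W,\qquad\hat{\mathcal T}_{k,h}w=U_{k,h}^{-1}\sum_{\tau<k}\phi_{\tau,h}\big(\rho_h(x_{\tau,h},a_{\tau,h})+V_w(x_{\tau,h+1})\big).$$
Put $L=\log(5dHK/\delta)$ and $\alpha=7H\sqrt{dL}$.

In episode $k$, maximize $V_{w_1}(x_{k,1})$ over $w_1,\dots,w_H\in W$, with $w_{H+1}=0$, subject to
$$\|U_{k,h}^{1/2}(w_h-\hat{\mathcal T}_{k,h}w_{h+1})\|\le\alpha\qquad\text{for all }h.$$
At step $h$, take an action maximizing $\langle\phi(x,a),w_h\rangle$. If the constraints are infeasible, act arbitrarily.

**Concentration.** With $\xi_\tau(w)=V_w(x_{\tau,h+1})-\mathbb P_hV_w(x_{\tau,h},a_{\tau,h})$,
$$U_{k,h}^{1/2}(\hat{\mathcal T}_{k,h}w-\mathcal T_hw)=U_{k,h}^{-1/2}\sum_{\tau<k}\phi_{\tau,h}\xi_\tau(w)-U_{k,h}^{-1/2}\mathcal T_hw.$$
The last term has norm at most $2H\sqrt d$.

The ball $W$ has a $1/K$-net with at most $(5dHK)^d$ points. Apply Lemma 5 to each net point and each $h$, with $\delta'=\delta/(H(5dHK)^d)$. Since $\log\det U_{k,h}\le dL$ and $\log(1/\delta')\le2dL$, the first term has norm at most $H\sqrt{5dL}$ on the net.

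Moving $w$ by at most $1/K$ changes each $\xi_\tau(w)$ by at most $2/K$, and hence changes the first term by at most $2$. So, with probability at least $1-\delta$,
$$\|U_{k,h}^{1/2}(\hat{\mathcal T}_{k,h}w-\mathcal T_hw)\|\le\alpha\qquad\text{for all }k,h\text{ and }w\in W.\tag{8}$$

**Regret.** Assume (8). The sequence defined by $w^*_{H+1}=0$ and $w_h^*=\mathcal T_hw^*_{h+1}$ is feasible, and backward induction shows that $V_{w_1^*}$ is the optimal value for $\rho$. Hence the chosen $V_{w_1}(x_{k,1})$ is at least the $\rho$-value of $\pi_*$ at $x_{k,1}$.

For the action $a$ chosen at any $(x,h)$, the constraints and (8) give
$$V_{w_h}(x)\le\rho_h(x,a)+\mathbb P_hV_{w_{h+1}}(x,a)+2\alpha\,\sigma_{k,h}(x,a),$$
because the right side is nonnegative and at least $\langle\phi(x,a),w_h\rangle$. Summing along the trajectory and taking $\mathbb E_k$, we find that $V_{w_1}(x_{k,1})$ exceeds the $\rho$-value of $\pi_k$ by at most $2\alpha\,\mathbb E_kZ_k$.

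By Lemma 3, $R^\rho(K)\le2\alpha\Gamma=\widetilde O(\sqrt{d^2H^4K})$ with probability at least $1-2\delta$. Eq. (7) completes the proof. $\square$

## G. Auxiliary Lemmas

**Lemma 4** (Azuma–Hoeffding). *If $X_1,\dots,X_K$ are martingale differences with $|X_k|\le H$, then $\sum_kX_k\le H\sqrt{2K\log(1/\delta)}$ with probability at least $1-\delta$.*

**Lemma 5** (Abbasi-Yadkori et al., 2011, Theorem 1; used only for Theorem 2). *Let $\phi_\tau\in\mathbb R^d$ be predictable, and let $\xi_\tau$ be martingale differences for the same filtration, with $|\xi_\tau|\le H$. Put $U_k=I+\sum_{\tau<k}\phi_\tau\phi_\tau^\top$. With probability at least $1-\delta'$, for all $k$,*
$$\Big\|U_k^{-1/2}\sum_{\tau<k}\phi_\tau\xi_\tau\Big\|^2\le H^2\big(\log\det U_k+2\log(1/\delta')\big).$$
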